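# The mean delay needed to destroy consensus in discrete-time networks of multi-agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much delay, on average, is needed to keep an averaging algorithm from reaching consensus. Delays are bounded, may vary in time, and may affect self-links. Suppose that the links of a connected undirected graph are always present, with weights bounded away from zero. We prove that consensus is reached whenever the mean total delay on these links is less than the number of self-links plus twice the number of edges outside a maximum cut. This threshold is attained by constant delays and is NP-hard to compute. On directed graphs, time-varying delays can destroy consensus much more cheaply than constant ones. For stationary ergodic switching with self-links that are always present but possibly delayed, we determine exactly which neighborhood distributions and bounds on the mean self-delays guarantee consensus. Finally, a synchronizing solution retains at most $\lfloor 1+\bar\tau\rfloor$ extreme opinions, where $\bar\tau$ is the mean delay of any link that is always present. This bound is attained for every rational delay distribution.

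## 1. Introduction

In a consensus algorithm, each of $m\ge2$ agents repeatedly replaces its state by an average of the states it receives. With a fixed network and no delays, the algorithm is $x^t=Gx^{t-1}$ for a stochastic matrix $G$. If the network is connected and undirected, the agents reach consensus unless it is bipartite. With switching topologies and delays, the algorithm becomes

$$
x_i^{t}=\sum_{\tau=0}^{\tau_M}\sum_{j=1}^m G_{ij}^{\tau}(t)\,x_j^{t-1-\tau},\qquad t\ge1, \tag{1}
$$

where $G_{ij}^\tau(t)\ge0$ and $\sum_{\tau,j}G^\tau_{ij}(t)=1$. The coefficients may be deterministic or random.

Lu, Atay and Jost [11] found two regimes in this model. If the self-links are instantaneous, a spanning tree condition gives consensus for all bounded delays. If the self-links are delayed and the delays follow certain arithmetic patterns, the agents may synchronize to a periodic trajectory instead. Thus delay alone can destroy consensus, and we ask how much of it is needed. In particular, are constant arithmetic patterns the cheapest way, or can rare and well-timed delays do the same at a smaller average cost?

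**Related work.** Most convergence theorems for (1) assume instantaneous self-links [5, 16]. In a fixed strongly connected network, one such link suffices [1, 12]. Nowak [14] replaced self-links by an aperiodic subgraph that is present at all times. Applied to (1), his condition asks for a subgraph whose delays never change. He also gave a two-agent oscillation caused by self-delays, which is a special case of the pattern in Theorem 3.1(ii) below.

Stationary ergodic switching without delays is treated in [15], and random asynchronous updating in [6]. Blondel and Olshevsky [3] characterized consensus under arbitrary switching through sequences of disjoint sets, and proved that it is NP-hard to decide. The labelings used below are a space-time form of that obstruction. The delay margins known in continuous time [2] concern a different mechanism, the instability of delayed negative feedback. We know of no earlier sharp criterion for (1) in terms of mean delays.

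**Statement of contributions.** First, for a connected undirected graph whose links are always present, we determine the least mean total delay that destroys consensus. It is given by a maximum cut, and time variation does not lower it. The criterion applies even if no link is instantaneous or has constant delay. Examples show that time variation can lower the cost on directed graphs, and also when three opinions are to survive.

Second, for switching topologies with delayed self-links, we find the condition that replaces the spanning tree. It is necessary and sufficient for guaranteed consensus in the stationary ergodic setting. A sufficient version for adapted processes contains the consensus theorem of [11] for instantaneous self-links.

Third, we show that the mean delay controls synchronization without consensus, whatever the greatest common divisor of the delay pattern.

The main tool is a potential function for a pair of adjacent agents. Combined with a random coloring, it converts the delays spent at each step into a cut of the graph.

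Sec. 2 contains the definitions, Sec. 3 the main results, and Sec. 4 applications. Proofs are given in Sec. 5 and conclusions in Sec. 6.

## 2. Preliminaries

All time intervals consist of integers. We write $\mathbf 1\{\cdot\}$ for an indicator and $\Delta f(t)=f(t)-f(t-1)$.

### 2.1. Links and graphs

Each system (1) comes with a finite $\tau_M$ and a constant $\mu\in(0,1]$, both arbitrary. A *point* is a pair $(i,t)$ of an agent and a time. The point $(j,t-1-\tau)$ is a *parent* of $(i,t)$ if $G_{ij}^\tau(t)\ge\mu$. The *neighborhood* $N_i(t)$ is the set of agents that occur in the parents of $(i,t)$.

The link $(i,j)$ is *permanent* if $j\in N_i(t)$ for all $t$. Its delay $\tau_{ij}(t)$ is the least $\tau$ with $G_{ij}^\tau(t)\ge\mu$.

A *bigraph* $\mathcal H$ on the agents has a link set $\mathcal E$ that contains $(j,i)$ whenever it contains $(i,j)$. Self-links are allowed. An *edge* is an unordered pair of distinct linked agents. Given prices $w_{ij}=w_{ji}\ge0$, the *total delay* is

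$$
W(t)=\sum_{(i,j)\in\mathcal E}w_{ij}\tau_{ij}(t).
$$

The prices are unrelated to the coupling weights, and the basic case is $w\equiv1$. Let $\underline W$ and $\overline W$ be the lower and upper limits of $T^{-1}\sum_{t=1}^TW(t)$.

Let $\ell$ be the total price of the self-links, and $e$ that of the edges, each counted once. Let $\beta_r$ be the least total price of the monochromatic edges in a coloring of the agents with $r$ colors. Thus $e-\beta_2$ is the value of a maximum cut.

### 2.2. Consensus and synchronization

We allow the states to lie in any Euclidean space. The *strip* at time $t$ consists of the points $(i,s)$ with $t-\tau_M\le s\le t$. Let $K(t)$ be the convex hull of their states. These sets decrease, so they converge in the Hausdorff metric to their intersection $K_\infty$. Each is the hull of $m(\tau_M+1)$ states, and passing to a convergent subsequence shows that $K_\infty$ is a polytope.

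**Definition 2.1.** The vertices of $K_\infty$ are the *surviving opinions* of the solution. The system *reaches consensus* if every solution has only one, that is, if all agents converge to a common limit. A solution *synchronizes* if $x_i^t-x_j^t\to0$ for all $i,j$.

### 2.3. Labelings

**Definition 2.2.** An *$r$-labeling* of a window $(a,b]$ assigns one of the labels $1,\dots,r$ to some of the points with times in $[a-\tau_M,b]$, so that:

- **(L1)** if $(i,t)$ is labeled and $t>a$, then all its parents have the same label;
- **(L2)** every label occurs in the strip at time $s$, for every $s\in[a,b]$.

Conversely, labels can be used to build systems. Prescribe nonempty sets $N_i(t)$, and label some points so that each of $r$ labels occurs at arbitrarily late times. Suppose that, whenever $(i,t)$ has label $c$, every $j\in N_i(t)$ has label $c$ at some time in $[t-1-\tau_M,t-1]$.

Let a labeled point $(i,t)$ take the plain average, over $j\in N_i(t)$, of the latest earlier state of $j$ with the same label. Let an unlabeled point average over $N_i(t)$ with zero delays. We call this the *generated system*, and take $\mu=1/m$.

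Let $v_1,\dots,v_r$ be the vertices of a simplex. Give the initial points with label $c$ the state $v_c$, and the unlabeled ones the state $v_1$. By induction, every point with label $c$ has state $v_c$. Hence $r$ opinions survive.

### 2.4. Two classical results

**Lemma 2.3** (Hall [10]). *Integers $d_1,\dots,d_n$ whose sum is divisible by $n$ can be reordered so that the numbers $t-d_t$, $1\le t\le n$, are distinct modulo $n$.*

**Lemma 2.4** (conditional Borel–Cantelli lemma [7]). *Let $\{\mathcal F^n\}$ be a filtration and $A_n\in\mathcal F^n$. If $\sum_n\mathbb P\{A_n\mid\mathcal F^{n-1}\}=\infty$ almost surely, then almost surely infinitely many $A_n$ occur.*

A random system is *adapted* if its coefficients at time $t$ are $\mathcal F^t$-measurable. For random systems, $\mu$ and $\tau_M$ are deterministic.

## 3. Main results

### 3.1. The consensus threshold of a bigraph

**Theorem 3.1.** *Let $\mathcal H$ be a connected bigraph, and put $\Phi=\ell+2\beta_2$.*

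*(i) If the links of $\mathcal H$ are permanent and $\underline W<\Phi$, then (1) reaches consensus. If also $\overline W<\Phi$, the convergence is exponential.*

*(ii) For every stochastic matrix with graph $\mathcal H$, there are constant delays in $\{0,1\}$ with $W\equiv\Phi$ for which (1) has a nonconstant solution of period two.*

In (i), the links outside $\mathcal H$ may switch arbitrarily, and their delays are not counted. The threshold involves neither $\mu$ nor $\tau_M$. In (ii), one takes a maximum cut and delays by one step every link that does not cross it.

The prices may be chosen freely. Concentrating them on one self-link shows that a mean delay below $1$ on that link suffices for consensus. Concentrating them on an odd cycle shows that a mean delay below $2$, summed over its links in both directions, also suffices. The other delays are then restricted only by boundedness.

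The next theorem extends the bounds to any number of opinions.

**Theorem 3.2.** *Let $\mathcal H$ be a connected bigraph and $r\ge2$.*

*(i) If the links of $\mathcal H$ are permanent and some solution has at least $r$ surviving opinions, then*
$$
\underline W\ \ge\ \Lambda_r:=(r-1)\ell+(r-2)e+2\beta_r .
$$

*(ii) For every stochastic matrix with graph $\mathcal H$, there are constant delays in $\{0,\dots,r-1\}$ with*
$$
W\equiv(r-1)\ell+(r-2)e+r\beta_r
$$
*for which (1) has an $r$-periodic solution with $r$ surviving opinions.*

Both theorems are proved in Sec. 5.1. With unit prices, it follows that a mean total delay of $(r-1)\ell+(r-2)e$ can sustain $r$ opinions if and only if $\mathcal H$, without its self-links, is $r$-colorable.

The optimality of constant delays in Theorem 3.1 extends neither to three opinions nor to directed graphs. The examples below have unit prices and use the following standard fact, proved in Lemma 5.6. If a strongly connected graph of permanent links has constant delays and $r$ opinions survive, then there are integers $P\ge r$ and $\phi_i$ with

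$$
\tau_{ij}+1\equiv\phi_i-\phi_j\pmod P\quad\text{on every link}. \tag{2}
$$

**Example 3.3.** Take the complete graph on four agents without self-links, and $r=3$. Here $\Lambda_3=8$.

Label $(i,t)$ by $u(t-i)$, where $u$ repeats the word $1,2,1,3$. In the generated system, the links with $i-j\equiv1,2,3\pmod 4$ have mean delays $0,1,1$, respectively. The mean total delay is therefore $8$, which is optimal.

With constant delays, (2) shows that every edge costs at least $P-2$, and at least $2P-2$ if $\phi_i\equiv\phi_j$. The total is at least $9$ if $P=3$, and at least $12$ if $P\ge4$.

**Example 3.4.** For $m\ge3$, take the links $(i,j)$ with $j<i$, together with $(1,m)$. Suppose that constant delays destroy consensus. By (2), every triple $i>j>k$ has a positive delay on one of $(i,j)$, $(j,k)$, $(i,k)$. Each of these links belongs to $m-2$ triples, so $W\ge m(m-1)/6$.

Now put $R=m^3$. At time $kR+s$, where $1\le s\le R$, label agent $i$ by the parity of $k$ if $s=i$ or $s>m$. In each block of $R$ steps, the generated system delays $(1,m)$ once, by $R$. It delays every other link at most twice, by less than $m$ each time. Hence consensus fails with $\overline W\le2$, for every $m\ge3$.

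### 3.2. Switching topologies with delayed self-links

We now assume only that all self-links are permanent. For each agent $i$, fix $\theta_i\ge0$ and a probability distribution $\pi_i$ on the sets $N$ of agents with $i\in N$. Let $\mathcal C(\pi,\theta)$ be the class of systems with stationary ergodic coefficients and permanent self-links in which $N_i(t)$ has distribution $\pi_i$ and $\mathbb E\tau_{ii}(t)\le\theta_i$.

A *pair* $S=(S_1,S_2)$ consists of two nonempty sets of agents, which may overlap or coincide. Put $n_i=\mathbf 1\{i\in S_1\}+\mathbf 1\{i\in S_2\}$. The pair is *splitting* if:

- **(S1)** $\pi_i\{N\subseteq S_c\}>0$ for $c=1,2$ and all $i\in S_c$;
- **(S2)** $\theta_i+\pi_i\{N\subseteq S_1\text{ or }N\subseteq S_2\}\ge n_i$ for all $i$.

**Theorem 3.5.** *Every system in $\mathcal C(\pi,\theta)$ reaches consensus almost surely if and only if there is no splitting pair.*

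The proof is given in Sec. 5.2. If all $\theta_i<1$, then (S2) forces the two sets to be disjoint and implies (S1). The criterion then says that there are no two disjoint nonempty sets $S_c$ satisfying

$$
\mathbb P\{N_i(t)\not\subseteq S_c\}\le\theta_i\qquad\text{for all } i\in S_c . \tag{3}
$$

In words, a mean self-delay $\theta_i$ can erase what agent $i$ hears during a fraction $\theta_i$ of the time. For $\theta=0$, the criterion is the existence of a spanning tree among the links of positive probability. Conditions of the form (3) appear, for other reasons, as cohesion in contagion models [13] and as robustness against faulty agents [17].

For adapted processes, associate with each pair the variables

$$
h_i(t)=\mathbf 1\{N_i(t)\subseteq S_1\text{ or }N_i(t)\subseteq S_2\},\qquad Z_i(t)=n_i-h_i(t)-\tau_{ii}(t).
$$

**Proposition 3.6.** *Let (1) be adapted, with permanent self-links whose delays are at most a constant $D$. Suppose that there are an integer $L>D$ and $\delta>0$ such that, for every pair and every $n$,*
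$$
\max_i\ \mathbb E\Big\{\sum_{t=n+1}^{n+L}Z_i(t)\,\Big|\,\mathcal F^n\Big\}\ge2D+\delta\quad\text{almost surely}.
$$
*Then (1) reaches consensus almost surely.*

This is also proved in Sec. 5.2.

### 3.3. Synchronization without consensus

**Theorem 3.7.** *(i) If a solution of (1) synchronizes and has at least $r$ surviving opinions, then every permanent link satisfies*
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\tau_{ij}(t)\ge r-1 .
$$

*(ii) Let $G$ be a stochastic matrix whose powers converge to a matrix with identical rows. Let $\nu$ be a distribution on $\{0,\dots,\tau_M\}$ with rational probabilities and mean $\bar\tau$. There is a periodic sequence $\tau(t)$ with frequencies $\nu$ such that all solutions of $x^t=Gx^{t-1-\tau(t)}$ synchronize, and one of them has $\lfloor1+\bar\tau\rfloor$ surviving opinions.*

The proof is given in Sec. 5.3. By (i), synchronization and consensus are equivalent as soon as one permanent link has mean delay below $1$. Part (ii) adapts the theory of juggling sequences, where the number of balls equals the mean throw height [4].

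For instance, let $\tau(t)=0$ for even $t$ and $\tau(t)=2$ for odd $t$. The values of $\tau+1$ are coprime. Nevertheless, there is a synchronized trajectory that repeats $v_1,v_2,v_2,v_1$.

## 4. Applications

In the following corollaries, $\mathcal H$ is a connected bigraph of permanent links. Theorem 3.1 holds for each sample path, so it applies directly to random systems.

**Corollary 4.1.** *The system reaches consensus exponentially fast, almost surely, in each of the following cases:*

*(i) it is stationary ergodic and $\mathbb EW(1)<\Phi$;*

*(ii) it is adapted, and there are $L$ and $\delta>0$ with $\mathbb E\{\sum_{t=n+1}^{n+L}W(t)\mid\mathcal F^n\}\le L\Phi-\delta$ almost surely for all $n$.*

*Proof.* We have $\overline W<\Phi$ almost surely. This follows from the ergodic theorem in (i), and from the strong law for bounded martingale differences in (ii). ∎

Varying the prices determines all safe bounds on the mean round-trip delays.

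**Corollary 4.2.** *Let $u_{ij}=u_{ji}\ge0$ for $(i,j)\in\mathcal E$. The bounds*
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\tau_{ij}(t)+\tau_{ji}(t)}2\le u_{ij},\qquad(i,j)\in\mathcal E,
$$
*guarantee consensus for all bounded delays if and only if there is no random two-coloring $\phi$ with $\mathbb P\{\phi_i=\phi_j\}\le u_{ij}$ on every link.*

*Proof.* The symmetric vectors $u$ for which such a coloring exists form a closed convex set, which is stable under increasing the coordinates. If $u$ lies outside this set, separation gives symmetric prices $w\ge0$ with
$$
\sum_{\mathcal E}w_{ij}u_{ij}<\min_\phi\sum_{\mathcal E}w_{ij}\mathbf 1\{\phi_i=\phi_j\}=\Phi .
$$
Theorem 3.1 then applies.

Conversely, let $\lambda$ be the distribution of such a coloring. In round $k=1,2,\dots$, use each $\phi$ in its support for $\lceil k\lambda(\phi)\rceil+1$ steps. Use the first coloring also for $t\le0$. While $\phi$ is in use, label $(i,t)$ by the parity of $t-\phi_i$.

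Each agent has both labels among any three consecutive times, so the generated system has delays at most $2$. Except at $O(\sqrt T)$ of the first $T$ steps, $\tau_{ij}(t)=\mathbf 1\{\phi_i=\phi_j\}$ for the coloring in use. Thus the mean delays are $\mathbb P\{\phi_i=\phi_j\}$, and two opinions survive. ∎

For example, suppose that every link has mean delay at most $\theta$. Consensus is guaranteed exactly when:

- $\theta<1$, if $\mathcal H$ has a self-link;
- $\theta<1/m$, for an odd cycle without self-links;
- $\theta<(m-2)/(2m-2)$, for a complete graph without self-links and with $m$ even.

The last two values follow from unit prices and a uniformly random maximum cut.

**Corollary 4.3.** *Computing the least mean total delay that destroys consensus on $\mathcal H$ is NP-hard, even with unit prices.*

*Proof.* By Theorem 3.1, this number determines the size of a maximum cut, which is NP-hard to compute [8]. ∎

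Finally, we check that Proposition 3.6 contains [11, Theorem 3.2]. That theorem has $D=0$. It assumes that the links with $\mathbb E\{\sum_{t=n+1}^{n+L}\sum_\tau G^\tau_{ij}(t)\mid\mathcal F^n\}\ge\delta$ contain a spanning tree.

Decrease $\mu$ below $\delta/(2L(\tau_M+1))$. Each of these links is then present at least $\delta/2$ times in conditional expectation. If $S_1$ and $S_2$ intersect, a common agent has $Z_i\ge1$ at all times. Otherwise, one of the sets misses the root, so it contains an agent $i$ that listens along the tree to an outside agent $j$. In that case $Z_i(t)\ge\mathbf 1\{j\in N_i(t)\}$. The hypothesis of the proposition therefore holds with $\min(1,\delta/2)$ in place of $\delta$.

## 5. Proofs of the main results

We begin with three lemmas that are used repeatedly.

**Lemma 5.1.** *Suppose that a solution has at least $r$ surviving opinions. For every $L$, all sufficiently late windows of length $L$ have an $r$-labeling. If the solution synchronizes, the labeling can be chosen to be the same for all agents.*

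*Proof.* Suppose that the windows $(a_k,a_k+L]$, with $a_k\to\infty$, have no labeling of the required kind. Shift them to $(0,L]$. Pass to a subsequence along which the states and coefficients converge and the parent relation is constant.

The limit states $y_i^s$ satisfy (1) with the limit coefficients, and every strip has convex hull $K_\infty$. Choose distinct vertices $v_1,\dots,v_r$ of $K_\infty$. Give $(i,s)$ the label $c$ if $y_i^s=v_c$.

A vertex of the hull of a finite set belongs to that set, which gives (L2). If a vertex is a convex combination of elements of $K_\infty$, then every element with positive weight equals that vertex. Parents have limit weight at least $\mu$, so (L1) holds. If the solution synchronizes, $y_i^s$ does not depend on $i$. We have thus labeled every window of the subsequence, a contradiction. ∎

For a labeling of $(a,b]$, define the *age* of label $c$ at agent $i$ by
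$$
\alpha_i^c(t)=t-\max\{s\le t:(i,s)\text{ has label }c\},
$$
with value $\infty$ if there is no such $s$. For a permanent link $(i,j)$ and $t\in(a,b]$, (L1) gives
$$
(i,t)\text{ has label }c\quad\Longrightarrow\quad\tau_{ij}(t)\ge\alpha_j^c(t-1). \tag{4}
$$

**Lemma 5.2.** *Suppose that the permanent links form a strongly connected graph, and put $M=m(\tau_M+1)$. Then all ages are less than $M$ for $a+M\le t\le b$.*

*Proof.* By (L2), the strip at time $t$ contains a point with label $c$. Follow parents from this point to agent $i$ along at most $m-1$ permanent links. Each step goes back by at most $\tau_M+1$, so all times visited are at least $t-M+1>a$. By (L1), the last point has label $c$. ∎

**Lemma 5.3.** *Let $(i,j)$ be permanent and $t\in(a,b]$. Let $C$ be a set of labels with $\alpha_j^c(t-1)=\alpha_i^c(t-1)<\infty$ for all $c\in C$. Then*
$$
\tau_{ij}(t)+\sum_{c\in C}\Delta\alpha_i^c(t)\ge|C|-\mathbf 1\{(i,t)\text{ has a label in }C\}. \tag{5}
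$$

*Proof.* The age of a label not carried by $(i,t)$ increases by one. If $(i,t)$ carries $c\in C$, that age falls by $\alpha_i^c(t-1)$, which is at most $\tau_{ij}(t)$ by (4). ∎

### 5.1. Proofs of Theorems 3.1 and 3.2

Call a labeled point $(i,t)$ *fresh* if $(i,t-1)$ does not have the same label. For an edge $\{i,j\}$, put
$$
\kappa_{ij}(t)=\begin{cases}2&\text{if $(i,t)$ and $(j,t)$ are both fresh and have equal labels},\\0&\text{if they are both fresh and have different labels},\\1&\text{otherwise}.\end{cases}
$$
Define the potential of the edge by
$$
\Psi_{ij}(t)=\sum_{c=1}^r\psi\big(\alpha_i^c(t),\alpha_j^c(t)\big),\qquad\psi(p,q)=\min(p,q)-\mathbf 1\{p=q\}.
$$

**Lemma 5.4.** *Let $(i,j)$ and $(j,i)$ be permanent, with $i\ne j$. Let $t\in(a,b]$, and suppose that all ages at time $t-1$ are finite. Then*
$$
\tau_{ij}(t)+\tau_{ji}(t)+\Delta\Psi_{ij}(t)\ge r-2+\kappa_{ij}(t). \tag{6}
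$$

*Proof.* For a label $c$, write $p=\alpha_i^c(t-1)$ and $q=\alpha_j^c(t-1)$, and set
$$
g_c=q\,\mathbf 1\{(i,t)\text{ has label }c\}+p\,\mathbf 1\{(j,t)\text{ has label }c\}+\psi\big(\alpha_i^c(t),\alpha_j^c(t)\big)-\psi(p,q).
$$
Each point has at most one label. Hence, by (4), the left side of (6) is at least $\sum_cg_c$. There are three cases for each label.

1. *Neither point has label $c$.* Then $g_c=\psi(p+1,q+1)-\psi(p,q)=1$.
2. *Exactly one has it, say $(i,t)$.* Since $\psi(0,q+1)=0$, we get $g_c=q-\psi(p,q)\ge0$. If this point is not fresh, then $p=0$ and $g_c=q+\mathbf 1\{q=0\}\ge1$.
3. *Both have it.* Since $\psi(0,0)=-1$, we get $g_c=\max(p,q)-\mathbf 1\{p\ne q\}\ge\min(p,q)\ge0$. If both points are fresh, then $p,q\ge1$ and $g_c\ge1$.

If at most one label appears on the two points, the sum is at least $r-1$. It is at least $r$ when both points are fresh. If two different labels appear, the sum is at least $r-2$. It is at least $r-1$ unless both points are fresh. This proves (6). ∎

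**Lemma 5.5.** *Let $\mathcal H$ be a connected bigraph of permanent links, let $r\ge2$, and put $C_0=M\Lambda_r+rM(\ell+e)$. Every window $(a,a+L]$ with an $r$-labeling satisfies*
$$
\sum_{t=a+1}^{a+L}W(t)\ge L\Lambda_r-C_0 .
$$

*Proof.* We may assume $L>M$. Fix $t$ with $a+M<t\le a+L$. Color each agent whose point at time $t$ is fresh by its label. Color the other agents independently and uniformly with $r$ colors.

An edge with two fresh endpoints is monochromatic exactly when their labels agree. Any other edge is monochromatic with probability $1/r\le1/2$. In every case, the probability is at most $\kappa_{ij}(t)/2$. Every coloring has monochromatic price at least $\beta_r$, so taking expectations gives
$$
\sum_{\text{edges}}w_{ij}\kappa_{ij}(t)\ge2\beta_r .
$$

Now put
$$
U(t)=\sum_{\text{self-links}}w_{ii}\sum_{c=1}^r\alpha_i^c(t)+\sum_{\text{edges}}w_{ij}\Psi_{ij}(t).
$$
Add (5) over the self-links, with $C=\{1,\dots,r\}$, and (6) over the edges, each multiplied by its price. This gives
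$$
W(t)+\Delta U(t)\ge(r-1)\ell+(r-2)e+2\beta_r=\Lambda_r .
$$
By Lemma 5.2, on $[a+M,a+L]$ every age and every value of $\psi$ lies in $[-1,M-1]$. Hence $U$ varies there by at most $rM(\ell+e)$. Summing over $t$ and using $W\ge0$ for the first $M$ steps completes the proof. ∎

*Proof of Theorem 3.2.* (i) Divide time into windows of length $L$. Lemmas 5.1 and 5.5 give $\underline W\ge\Lambda_r-C_0/L$. Let $L\to\infty$.

(ii) Take an optimal coloring $\phi$ with colors in $\mathbb Z/r\mathbb Z$. Let $\tau_{ij}$ be the least nonnegative residue of $\phi_i-\phi_j-1$. Index the vertices $v_c$ of a simplex by $\mathbb Z/r\mathbb Z$. Then $x_i^t=v_{t-\phi_i}$ is a solution, because $x_j^{t-1-\tau_{ij}}=x_i^t$ on every link.

A self-link has delay $r-1$. The two delays of an edge sum to $r-2$ if its colors differ, and to $2r-2$ otherwise. This gives the stated total. ∎

*Proof of Theorem 3.1.* Since $\Lambda_2=\Phi$, everything except the exponential rate is the case $r=2$ of Theorem 3.2. For the rate, we use the usual scrambling estimate [9].

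Suppose that $\overline W<\Phi$, and choose $L>\tau_M$ with $\Phi-C_0/L>\overline W$. Divide time into windows of length $L$. By Lemma 5.5, those with a $2$-labeling have upper density at most $\overline W/(\Phi-C_0/L)<1$.

Consider a window $(a,a+L]$ without a $2$-labeling, and two points in its last strip. For each point, form the smallest set that contains it and contains the parents of all its members with time greater than $a$. Every point with time greater than $a$ has a parent at most $\tau_M+1$ steps earlier. Hence both sets meet every strip of the window. If they were disjoint, they would form a $2$-labeling.

The sets therefore intersect, and following parents gives a common point in the strip at time $a$. The states of our two points are convex combinations of the states in that strip, each with weight at least $\mu^L$ on the common point. Thus
$$
\operatorname{diam}K(a+L)\le(1-\mu^L)\operatorname{diam}K(a).
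$$
These windows have positive lower density, and the diameter never increases. It follows that the diameter decays exponentially. ∎

It remains to justify the fact used in the examples.

**Lemma 5.6.** *If a strongly connected graph of permanent links has constant delays and $r$ opinions survive, then (2) holds for some $P\ge r$.*

*Proof.* Give the link $(i,j)$ length $\tau_{ij}+1$, and let $P$ be the greatest common divisor of the lengths of closed walks. The length $\phi_i$ of a walk from $i$ to agent $1$ is well defined modulo $P$, and it satisfies (2).

Take an $r$-labeling of a long window. By Lemma 5.2, agent $1$ carries each label during the last $M$ steps. Every large multiple of $P$ is the length of a closed walk at agent $1$. By (L1), this agent therefore carries the same label at all sufficiently earlier times of the window in the same residue class modulo $P$. Distinct labels must occupy distinct classes, so $r\le P$. ∎

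### 5.2. Proofs of Theorem 3.5 and Proposition 3.6

Let all self-links be permanent, with delays at most $D$. We say that a window $J$ *admits* a pair $S$ if:

- **(A1)** for $c=1,2$ and each $i\in S_c$, there is $t\in J$ with $N_i(t)\subseteq S_c$;
- **(A2)** $\sum_{t\in J}Z_i(t)\le2D$ for all $i$.

A block $(s,s+R]$ is *decisive* if, for every pair, some window in $(s,s+R-\tau_M]$ of length greater than $D$ does not admit it.

**Lemma 5.7.** *A union of $2m$ consecutive decisive blocks has no $2$-labeling.*

*Proof.* Suppose that the union $(a,b]$ has one. For $s\in[a,b]$, let $S_c(s)$ be the set of agents that carry label $c$ at some time in $[s-\tau_M,b]$. These sets are nonempty and nonincreasing in $s$. Their sizes sum to a number between $2$ and $2m$. Hence both sets are unchanged across one of the blocks, say $(s,s+R]$. Call them $S_1$ and $S_2$.

Let $J\subseteq(s,s+R-\tau_M]$ be a window of length greater than $D$. An agent $i\in S_c$ carries label $c$ at some time not earlier than $s+R-\tau_M$. Following its self-links backward shows that
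$$
\alpha_i^c(t)\le D\qquad\text{for } s\le t\le s+R-\tau_M .
$$
In particular, it carries label $c$ at some time in $J$.

If $(i,t)$ has label $c$ and $t\in J$, its parents have label $c$ at times not earlier than $s-\tau_M$. Thus $N_i(t)\subseteq S_c$ and $h_i(t)=1$. This proves (A1).

Applying (5) to the self-link of $i$, with $C=\{c:i\in S_c\}$, now gives $Z_i(t)\le\sum_{c\in C}\Delta\alpha_i^c(t)$ on $J$. Summation proves (A2). Every such $J$ therefore admits $S$, contradicting the decisiveness of the block. ∎

By Lemmas 5.1 and 5.7, consensus follows if, for one fixed $R$, runs of $2m$ decisive blocks occur at arbitrarily late times.

*Proof of Theorem 3.5.* Suppose that no pair is splitting, and take $D=\tau_M$. A pair that violates (S1) is almost surely admitted by no window. A pair that violates (S2) has $\mathbb EZ_i>0$ for some $i$. By the ergodic theorem, $\sum_{t=1}^LZ_i(t)\to\infty$ almost surely for this $i$.

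There are finitely many pairs, so the probability that $(0,R]$ is decisive tends to one. Choose $R$ for which it exceeds $1-1/(2m)$. A run of $2m$ decisive blocks then has positive probability. By ergodicity, such runs almost surely occur at arbitrarily late times.

Conversely, let $S$ be splitting. Let $\sigma^t=\sigma^0+t\gamma\pmod1$ for $t\in\mathbb Z$, with $\gamma$ irrational and $\sigma^0$ uniform. For each $i$, divide the circle into half-open arcs of lengths $\pi_i(N)$. Let $N_i(t)$ be the set whose arc contains $\sigma^t$.

Give the arc of $N$ the label $c$ if $N\subseteq S_c$. If both labels qualify, give one half of the arc to each. The point $(i,t)$ receives the label, if any, found at $\sigma^t$ on the circle of agent $i$.

By (S1), every $j\in S_c$ has an arc of positive length with label $c$. An irrational rotation visits such an arc with uniformly bounded gaps. The generated system of Sec. 2.3 is therefore defined for a deterministic $\tau_M$, and two opinions survive in it. Its coefficients are functions of $\sigma^t$, so it is stationary ergodic. Its self-links are permanent, and its neighborhoods have the required distributions.

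In this system, the self-delay of a labeled point equals the previous age of its label, and that of an unlabeled point is zero. Hence (5), with $C=\{c:i\in S_c\}$, is an equality:
$$
\tau_{ii}(t)+\sum_{c\in C}\Delta\alpha_i^c(t)=n_i-h_i(t).
$$
These ages are bounded and stationary. Taking expectations and using (S2) gives $\mathbb E\tau_{ii}=n_i-\mathbb Eh_i\le\theta_i$. Thus the system belongs to $\mathcal C(\pi,\theta)$. ∎

*Proof of Proposition 3.6.* Fix a pair and a time $n$. Since $\sum_{t=n+1}^{n+L}Z_i(t)\le2L$, the hypothesis implies that $(n,n+L]$ violates (A2) with conditional probability at least $\varepsilon=\delta/(2L)$, given $\mathcal F^n$.

There are fewer than $4^m$ pairs. Take $R=4^mL+\tau_M$, and assign the pairs to successive windows of length $L$ at the start of each block. By iterated conditioning, any $2m$ consecutive blocks are all decisive with conditional probability at least $\varepsilon^{2m4^m}$, given the past. Apply Lemma 2.4 to disjoint runs of blocks. ∎

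### 5.3. Proof of Theorem 3.7

(i) By Lemma 5.1, every late window of length $L$ has an $r$-labeling that is the same for all agents. The ages then do not depend on the agent, and they are at most $\tau_M$ by (L2). Thus Lemma 5.3 applies to every permanent link. Summing (5) over the window gives
$$
\sum_t\tau_{ij}(t)\ge(r-1)L-r\tau_M .
$$
Average over consecutive windows and let $L\to\infty$.

(ii) Put $r=\lfloor1+\bar\tau\rfloor$ and $\rho=r/(1+\bar\tau)\le1$. Choose $n$ so that all the numbers $n\nu(\tau)$ and $n\rho\nu(\tau)$ are integers. Form a list of $n$ integers, consisting of $n\rho\nu(\tau)$ copies of $\tau+1$ for each $\tau$, and zeros in the remaining places. Its sum is $nr$.

By Lemma 2.3, the list can be arranged into an $n$-periodic sequence $d_t$ for which $F(t)=t-d_t$ is a bijection of $\mathbb Z$. Each orbit of $F$ is either a fixed point or a monotone sequence that is unbounded in both directions.

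For each integer $s$, an infinite orbit has exactly one jump with $F(t)\le s<t$. The jump from $t$ covers $d_t$ values of $s$. Counting over one period shows that the number of infinite orbits is $n^{-1}\sum_{t=1}^nd_t=r$.

Set $\tau(t)=d_t-1$ where $d_t>0$. Fill the other places periodically with the unused delays, so that the frequencies are $\nu$. At the initial times on the $c$-th infinite orbit, give all agents the simplex vertex $v_c$. At the other initial times, give them $v_1$. Then $x_i^t=v_c$ along the $c$-th orbit, so exactly $r$ opinions survive.

Finally, every solution satisfies $x^t=G^kx^s$ for some initial time $s$ and some $k\ge t/(\tau_M+1)$. The powers of $G$ converge to a matrix with identical rows, so the solution synchronizes. ∎

## 6. Conclusions

For bounded delays on a connected bigraph of permanent links, the least mean total delay that destroys consensus is $\ell+2\beta_2$. It is attained by constant delays and an oscillation of period two across a maximum cut. Under stationary ergodic switching with permanent but delayed self-links, the absence of a splitting pair replaces the spanning tree condition. Synchronization without consensus requires a mean delay of at least one step on every permanent link.

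We have not determined the exact threshold for general directed graphs, or for $r\ge3$ opinions on graphs that are not $r$-colorable. Examples 3.3 and 3.4 show that constant delays do not give the answer to either problem in general.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[2] P.-A. Bliman and G. Ferrari-Trecate, *Average consensus problems in networks of agents with delayed communications*, Automatica, **44** (2008), 1985–1995.

[3] V. D. Blondel and A. Olshevsky, *How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard*, SIAM J. Control Optim., **52** (2014), 2707–2726.

[4] J. Buhler, D. Eisenbud, R. Graham and C. Wright, *Juggling drops and descents*, Amer. Math. Monthly, **101** (1994), 507–519.

[5] B. Charron-Bost, *Orientation and connectivity based criteria for asymptotic consensus*, arXiv:1303.2043.

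[6] Y. Chen, W. Xia, M. Cao and J. Lü, *Random asynchronous iterations in distributed coordination algorithms*, arXiv:1804.10554.

[7] R. Durrett, *Probability: Theory and Examples*, 3rd edition, Duxbury Press, 2005.

[8] M. R. Garey, D. S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., **1** (1976), 237–267.

[9] J. Hajnal, *Weak ergodicity in non-homogeneous Markov chains*, Proc. Camb. Phil. Soc., **54** (1958), 233–246.

[10] M. Hall, Jr., *A combinatorial problem on abelian groups*, Proc. Amer. Math. Soc., **3** (1952), 584–587.

[11] W. Lu, F. M. Atay and J. Jost, *Consensus and synchronization in discrete-time networks of multi-agents with stochastically switching topologies and time delays*, Netw. Heterog. Media, **6** (2011), 329–349. Theorem numbers refer to arXiv:0912.2425.

[12] B. Lubachevsky and D. Mitra, *A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius*, J. ACM, **33** (1986), 130–150.

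[13] S. Morris, *Contagion*, Rev. Econ. Stud., **67** (2000), 57–78.

[14] T. Nowak, *Asymptotic consensus without self-confidence*, arXiv:1301.3784.

[15] A. Tahbaz-Salehi and A. Jadbabaie, *Consensus over ergodic stationary graph processes*, IEEE Trans. Autom. Control, **55** (2010), 225–230.

[16] F. Xiao and L. Wang, *Consensus protocols for discrete-time multi-agent systems with time-varying delays*, Automatica, **44** (2008), 2577–2582.

[17] H. Zhang, E. Fata and S. Sundaram, *A notion of robustness in complex networks*, IEEE Trans. Control Netw. Syst., **2** (2015), 310–320.
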